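# The Price of Symmetry in Data-Dependent Hashing, with Consequences for DBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

LSH-DBSCAN computes a $c$-approximate DBSCAN clustering by comparing points that share a hash bucket. Its stated Euclidean runtime, $n^{1+1/(2c^2-1)+o(1)}$, presumes that some hash family attains the exponent of data-dependent near neighbor search. We show that for $c>\sqrt{3/2}$ none does, even if the family is tailored to the dataset with unlimited computation and only has to separate far pairs on average. For every $c>\sqrt{12/7}\approx1.31$, we determine the best exponent of such families with constant collision probabilities. The answer has three regimes, and at $c=\sqrt2$ it equals the data-independent exponent $1/2$. We also show that LSH-DBSCAN takes $\Omega(n^{3/2})$ time with any hash family when $c<\sqrt2$, and that our exponent bounds its runtime from below for every $c$ when the hash functions have short descriptions. The loss comes from symmetry: it vanishes if different functions may be used to store points and to look them up.

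## 1 Introduction

DBSCAN (Ester et al., 1996) marks the points that have at least $m$ neighbors within distance $\varepsilon$ and groups them by connectivity. Done directly, this takes quadratic time. Gan & Tao (2017) proposed to allow a factor $c$ of slack in the radius, and Okkels et al. (2025) exploited this slack in high dimensions with locality-sensitive hashing (LSH).

The paper *Provably Fast Density-Based Clustering in High Dimensions*, which we cite as [PF], removes the density assumption of Okkels et al. From any LSH family of quality $\rho$, its algorithm LSH-DBSCAN obtains runtime $\tilde O(n^{1+\rho}m^{1-\rho})$. Its Euclidean bound substitutes $\rho=1/(2c^2-1)$, citing Andoni & Razenshteyn (2015) in its Fact 2.1.

This substitution needs care. With constant collision probabilities and a guarantee for every far pair, quality $1/c^2$ is optimal (Andoni & Indyk, 2006; O'Donnell et al., 2014). But LSH-DBSCAN asks for much less. It sees all of its points in advance, and its runtime depends only on the total number of far pairs that collide. These are the freedoms that data-dependent hashing exploits, which suggests a question:

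*How good can a hash family be if it knows the whole dataset and only has to separate far pairs on average?*

**Our Contributions.** The answer is given by the function

$$
\rho^*(c):=\begin{cases}1/2, & 1<c^2\le 2,\\ 1-c^2/4, & 2\le c^2\le 8/3,\\ \dfrac{1}{c^2-1+c\sqrt{c^2-2}}, & c^2\ge 8/3.\end{cases}
$$

It is continuous, and it exceeds $1/(2c^2-1)$ for all $c>\sqrt{3/2}$.

**Theorem 1.1** (informal; see Corollary 3.1). *Consider dataset-dependent Euclidean hash families with constant collision probabilities that separate far pairs on average. Their optimal quality is at least $\rho^*(c)$ for every $c>1$, and equals $\rho^*(c)$ for every $c>\sqrt{12/7}$.*

For example, at $c=2$ the optimal quality is $3-2\sqrt2$ rather than $1/7$. The upper bound is an existence result, and we give no fast construction of the family.

LSH-DBSCAN uses amplified hash functions whose collision probabilities are polynomially small. We prove lower bounds in that regime as well.

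**Theorem 1.2** (informal; see Theorems 3.3 and 3.4). *For $c<\sqrt2$ and $m=3$, LSH-DBSCAN needs $\Omega(n^{3/2})$ operations in $\mathbb R^{O(\log n)}$, whatever hash family it uses. For every $c>1$ and constant $m$, it needs $n^{1+\rho^*(c)-o(1)}$ operations if each table's hash function has a description of at most $\sqrt n$ bits.*

Hence for $\sqrt{3/2}<c<\sqrt2$, no choice of hash family gives LSH-DBSCAN the runtime stated in Theorem 1.1 of [PF]. These bounds concern the algorithm rather than the clustering problem. In Section 3.3, we recover the stated runtime with a different algorithm.

**Related Work.** Motwani et al. (2007) proved the first LSH lower bounds, using noise stability on the hypercube. Andoni & Razenshteyn (2016) extended them to data-dependent families with short descriptions, obtaining the exponent $1/(2c^2-1)$, and Aumüller et al. (2018) treated asymmetric families. Our lower bound follows their use of hypercontractivity, but places the two ends of a near pair on spheres of different radii. It does not conflict with the data structure of Andoni & Razenshteyn (2015), in which queries and stored points follow different rules.

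Our upper bound borrows from that data structure the idea of passing to a smaller ball until random spherical caps become effective. The new difficulty is that far pairs on the same side of the search must also be separated.

Neyshabur & Srebro (2015) compare symmetric and asymmetric hashing for inner products. Krauthgamer & Petruschka (2026) relate hash families on a fixed point set to two-hop spanners, with exponents tight up to constant factors. We know of no earlier separation between the symmetric and asymmetric exponents for Euclidean distance.

**Organization of the Paper.** Section 2 defines the model. Section 3 states our results and outlines the arguments, and Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Preliminaries

A dataset $P$ consists of $n$ points in a Euclidean space, with repetitions allowed. We scale it so that $\varepsilon=c$. Two distinct elements of $P$ form a *near* pair if their distance is at most $1$, and a *far* pair if it exceeds $c$. Far pairs are counted as ordered pairs.

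### 2.1 Preliminaries on Hash Families

**Definition 2.1** (Family for a dataset). A *$(p_1,p_2)$-family for $P$* is a distribution over functions $h$ on $P$ such that:

- every near pair satisfies $\Pr[h(x)=h(y)]\ge p_1$;
- the expected fraction of far pairs with $h(x)=h(y)$ is at most $p_2$.

Every LSH family in the usual sense satisfies this definition.

**Definition 2.2** (Optimal quality). Let $\rho_{\rm sym}(c)$ be the infimum of $\log(1/p_1)/\log(1/p_2)$ over all $p_1,p_2\in(0,1)$ for which every Euclidean dataset has a $(p_1,p_2)$-family.

**Remark 2.1.** If every dataset has a $(p_1,p_2)$-family, then every dataset has a $(p_1^K,p_2^K)$-family for each integer $K\ge1$. Indeed, we may split each bucket using a family for that bucket, and repeat to depth $K$.

### 2.2 Preliminaries on DBSCAN

A point is *core at radius $r$* if at least $m$ points, itself included, lie within distance $r$ of it. The DBSCAN clusters at radius $r$ are the components of the graph that joins core points within distance $r$. A clustering is *$c$-approximate* if every cluster at radius $1$ lies inside one of its clusters, and each of its clusters lies inside a cluster at radius $c$.

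For failure probability $\delta$, LSH-DBSCAN builds $T=p_1^{-1}\ln(2nm/\delta)$ hash tables from a $(p_1,p_2)$-family with $p_2\le m/n$. (In [PF], this family is a concatenation of base functions.) Each point computes distances to the points sharing a bucket with it, until it has found $m$ within distance $c$ or has run out. The points that succeed are then clustered by a breadth-first search through new tables, built with $p_2\le 1/n$.[^1]

As in [PF], an *operation* is a hash computation or a distance computation. We charge one hash computation per point per table. A *false positive* is a far pair that shares a bucket. The analysis in [PF, Lemmas A.1–A.4] uses only the two properties in Definition 2.1.

[^1]: We read line 14 of Algorithm 3 in [PF] as removing a point from the tables only when it is enqueued, as the analysis there requires. Our lower bounds use only the first phase.

## 3 Tight Bounds for Data-Dependent Hash Families

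### 3.1 The Optimal Quality

**Theorem 3.1.** *Let $c>1$ and $0<\rho<\rho^*(c)$. There is a $\beta>0$ such that, for every $d\ge1$, there is a dataset of $n=2^{d+1}$ points in $\mathbb R^d$ for which every $(p_1,p_2)$-family satisfies*
$$p_1\le(4p_2+n^{-\beta})^\rho+n^{-\beta}.$$

**Theorem 3.2.** *Let $c>\sqrt{12/7}$ and $\rho>\rho^*(c)$. There is a constant $C=C(c,\rho)$ such that, for every $q\in(0,1]$, every Euclidean dataset has a $(q^\rho/C,\,q)$-family.*

**Corollary 3.1.** *We have $\rho_{\rm sym}(c)\ge\rho^*(c)$ for all $c>1$, with equality for $c>\sqrt{12/7}$.*

With the families of Theorem 3.2, and not counting their construction, LSH-DBSCAN performs $\tilde O(n^{1+\rho}m^{1-\rho})$ operations in expectation.

**Proof overview.** The hard dataset consists of two concentric hypercubes. A typical near pair has one end on each, while two outer points are typically far apart. A bucket that captures many near pairs must contain many outer points, and a single hash function cannot keep those points from colliding with each other.

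For the upper bound, duality reduces the problem to finding one good bucket for a given distribution on near pairs. We choose a pair of sets that maximizes a potential rewarding small radius. Neither set then has a significant part inside a smaller ball. If too many far pairs remained, intersecting the sets with two spherical caps of suitable sizes would increase the potential.

### 3.2 Lower Bounds for LSH-DBSCAN

**Theorem 3.3.** *Let $1<c<\sqrt2$, $m=3$ and $\delta\le1/2$. For every $n$, there is an $n$-point dataset in $\mathbb R^{O(\log n)}$ on which LSH-DBSCAN performs $\Omega(n^{3/2})$ operations with probability at least $1/2$. This holds for every $(p_1,p_2)$-family, with no condition on $p_2$.*

By Theorem 3.2, the exponent $3/2$ is optimal for $\sqrt{12/7}<c<\sqrt2$. For general $c$, we bound the description length of the hash functions, as Andoni & Razenshteyn (2016) do.

**Theorem 3.4.** *Let $c>1$ and $0<\rho<\rho^*(c)$. For every large even $n$, there is a $d=O(\log n)$ with the following property. For every class of $M$ functions on $\mathbb R^d$, there is an $n$-point dataset for which each $(p_1,p_2)$-family supported on that class satisfies*
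$$p_1\le O(\log n)\cdot\Big((p_2+1/n)^\rho+\frac{\log(Mn)}{n}\Big).$$
*If $M\le2^{\sqrt n}$ and $m$ is constant, LSH-DBSCAN therefore performs $\Omega(n^{1+\rho}/\log n)$ hash computations. For any other choice of $p_2$ and of $T\ge1/p_1$, the same bound holds for hash computations plus expected false positives.*

### 3.3 Breaking the Symmetry

An *asymmetric* family is a distribution over pairs $(h,h')$ that satisfies Definition 2.1 with the event $h(x)=h'(y)$ in place of $h(x)=h(y)$. The next statement recovers the exponent of Andoni & Razenshteyn (2015) in our model. Together with Corollary 3.1, it separates the two kinds of families for $c>\sqrt{3/2}$.

**Proposition 3.1.** *Let $c>1$ and $\rho>1/(2c^2-1)$. There is a constant $C$ such that, for every $q\in(0,1]$, every Euclidean dataset has an asymmetric $(q^\rho/C,\,q)$-family.*

Standard reductions to near neighbor search also restore the runtime stated in [PF].

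**Proposition 3.2.** *For constant $m$ and $c>1$, a $c$-approximate DBSCAN clustering in $\mathbb R^d$ can be computed with high probability in time $d\,n^{1+1/(2c^2-1)+o(1)}$.*

## 4 Discussion

Table 1 compares the three exponents. The cost of symmetry is substantial for moderate $c$, and the ratio between $\rho^*(c)$ and $1/(2c^2-1)$ tends to $1$ as $c$ grows.

Table 1: Asymmetric, symmetric and data-independent exponents.

| $c$ | $1.4$ | $\sqrt2$ | $1.5$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $1/(2c^2-1)$ | 0.342 | 0.333 | 0.286 | 0.143 | 0.059 |
| $\rho^*(c)$ | 0.500 | 0.500 | 0.438 | 0.172 | 0.063 |
| $1/c^2$ | 0.510 | 0.500 | 0.444 | 0.250 | 0.111 |

We have not determined $\rho_{\rm sym}(c)$ for $c\le\sqrt{12/7}$. For $c\ge\sqrt2$, we also do not know whether families with long descriptions can beat $\rho^*(c)$ when $p_2$ is as small as $1/n$.

## A Omitted Proofs in Section 3

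### A.1 Proof of Theorem 3.1

Call $(x,y)\in\{\pm1\}^d\times\{\pm1\}^d$ *$\alpha$-correlated* if its coordinate pairs are independent, with $\mathbb Ex_i=\mathbb Ey_i=0$ and $\mathbb Ex_iy_i=\alpha$. We use two-function hypercontractivity (O'Donnell, 2014, Chapter 10). It states that if $\lambda_1,\lambda_2\in(0,1)$ and $\alpha=\sqrt{(1/\lambda_1-1)(1/\lambda_2-1)}\le1$, then all sets $X,Y$ satisfy
$$\Pr[x\in X,\ y\in Y]\le\Pr[x\in X]^{\lambda_1}\Pr[y\in Y]^{\lambda_2}.$$

Fix $0<\rho<\rho^*(c)$, so that $\rho<1/2$. Set
$$\theta=\max\{0,(1-3\rho)/2\},\qquad\lambda_1=2\rho+\theta,\qquad\lambda_2=1-\rho-\theta,$$
and define $\alpha$ as above. Since $\lambda_1+\lambda_2=1+\rho$, we have $1-\alpha^2=\rho/(\lambda_1\lambda_2)$, and hence
$$\frac2{1-\alpha^2}=\begin{cases}(1+\rho)^2/(2\rho),&\rho\le1/3,\\4(1-\rho),&\rho\ge1/3.\end{cases}$$
The right side is decreasing in $\rho$, and equals $\max\{c^2,2\}$ at $\rho=\rho^*(c)$. We can therefore choose $\sigma>0$ with $c^2/2<\sigma^2<1/(1-\alpha^2)$.

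Define the *outer* points $a(x)=\sigma x/\sqrt d$ and the *inner* points $b(y)=\alpha\sigma y/\sqrt d$. For $\alpha$-correlated $(x,y)$ and an independent uniform $x'$,
$$\mathbb E\|a(x)-b(y)\|^2=\sigma^2(1-\alpha^2)<1,\qquad\mathbb E\|a(x)-a(x')\|^2=2\sigma^2>c^2.$$
By Hoeffding's inequality, there is a $\kappa=\kappa(c,\rho)>0$ such that the first pair is near, and the second is far, each with probability at least $1-e^{-\kappa d}$.

Given a function $h$ and a bucket $z$, let $s_z$, $t_z$ and $\pi_z$ be the probabilities that $z$ contains $a(x)$, $b(y)$ and both points, respectively.

**Lemma A.1.** *Every set $J$ of buckets satisfies $\sum_{z\in J}\pi_z\le\big(\sum_{z\in J}s_z^2\big)^\rho$.*

*Proof.* Hypercontractivity gives $\pi_z\le(s_z^2)^\rho\,s_z^{\theta}\,t_z^{1-\rho-\theta}$. The three exponents are nonnegative and sum to $1$. Apply Hölder's inequality, using $\sum s_z\le1$ and $\sum t_z\le1$. ∎

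*Proof of Theorem 3.1.* Let $P$ consist of all outer and inner points. A $(p_1,p_2)$-family satisfies
$$\mathbb E\sum_z\pi_z\ge p_1-e^{-\kappa d},\qquad\mathbb E\sum_zs_z^2\le\frac{p_2n^2}{(n/2)^2}+e^{-\kappa d}.$$
The theorem follows from Lemma A.1 and Jensen's inequality, with $\beta=\kappa/(2\ln2)$. ∎

### A.2 Proof of Theorem 3.2

We may assume that $\rho<1$ and that $P$ has both a near pair and a far pair.

**Bounding the radius.** The Gaussian kernel is positive semidefinite (Schoenberg, 1938). So for any $s>0$, we can map $P$ to a sphere of radius $s$ in such a way that each distance $D$ becomes $\phi(D)=s\sqrt{2-2e^{-D^2/(2s^2)}}$. The function $\phi$ is strictly increasing, and $\phi(D)\to D$ as $s\to\infty$.

After we rescale by $1/\phi(1)$ and replace $c$ by $c'=\phi(c)/\phi(1)$, the near and far pairs are unchanged. For large $s$, we still have $c'>\sqrt{12/7}$ and $\rho>\rho^*(c')$. We may thus assume that $P$ lies in a ball of radius $R=R(c,\rho)\ge1$.

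**An extremal pair of sets.** Fix a probability distribution $\nu$ on unordered near pairs and a strictly positive probability distribution $\ell$ on $P$. For $S\subseteq P$, let $\nu(S)$ be the mass of the pairs inside $S$, let $F(S)$ be the fraction of far pairs inside $S$, and put
$$G(S)=F(S)+q\,\ell(S).$$
For disjoint sets, let $\nu(A_1,A_2)$ be the mass of the pairs with one end in each. Let $\operatorname{rad}$ denote the radius of the smallest enclosing ball.

Let $\eta\in(0,1]$ and $\tau\in(0,1/12]$ be constants to be chosen later, and set $\Lambda=\eta^{-2}\ln(1/\tau)$. Choose disjoint nonempty sets $A_1,A_2\subseteq P$ that maximize
$$\Phi(A_1,A_2)=\frac{\nu(A_1,A_2)\,e^{-\Lambda(\operatorname{rad}(A_1)^2+\operatorname{rad}(A_2)^2)}}{\ell(A_1\cup A_2)^{1-\rho}\,G(A_1\cup A_2)^\rho}.$$
Some bipartition of $P$ cuts at least half of $\nu$, so the maximum is at least $\Phi_0:=e^{-2\Lambda R^2}/4$.

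Write $S=A_1\cup A_2$ and $W=\nu(A_1,A_2)>0$. Passing to a subset cannot increase the radius. So for all $A_i'\subseteq A_i$, with $S'=A_1'\cup A_2'$, maximality gives
$$\nu(A_1',A_2')\le W\Big(\frac{\ell(S')}{\ell(S)}\Big)^{1-\rho}\Big(\frac{G(S')}{G(S)}\Big)^{\rho}.\tag{1}$$

Let $o_i$ and $R_i$ be the center and radius of the smallest ball enclosing $A_i$, labeled so that $R_1\ge R_2$. Then $R_i\le R$ and $\|o_1-o_2\|\le2R$. For $x\in A_i$, write $\bar x=x-o_i$.

Call $X\subseteq A_i$ a *clump* if it is empty or $\operatorname{rad}(X)^2\le R_i^2-\eta^2$. The set $\{x\in A_i:\|\bar x\|^2\le R_i^2-\eta^2\}$ is a clump. So is every subset of $\{x\in A_i:\langle\bar x,v\rangle\ge\eta\}$ for a unit vector $v$, because its points satisfy $\|\bar x-\eta v\|^2\le R_i^2-\eta^2$.

**Lemma A.2.** *Every clump $X\subseteq A_i$ satisfies $\nu(X,A_{3-i})\le\tau W$ and $F(S)-F(S\setminus X)\le\tau G(S)/\rho$.*

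*Proof.* Assume that $X$ is nonempty. Replacing $A_i$ by $X$ multiplies the exponential factor in $\Phi$ by at least $1/\tau$, and does not increase the denominator. Maximality gives the first bound.

Now apply (1) to $A_i\setminus X$ and $A_{3-i}$. This gives $G(S\setminus X)/G(S)\ge(1-\tau)^{1/\rho}\ge1-\tau/\rho$, which implies the second bound. ∎

Let $v$ be a unit vector such that $o_1-o_2$ is a multiple of $v$. Call $x\in A_i$ *regular* if $\|\bar x\|^2>R_i^2-\eta^2$ and $|\langle\bar x,v\rangle|<\eta$, and let $A_i^\circ$ be the set of these points. The other points of $A_i$ are covered by three clumps, so
$$\nu(A_1^\circ,A_2^\circ)\ge(1-6\tau)W\ge W/2.\tag{2}$$

A pair in $A_i^\circ\times A_j^\circ$ has *type* $(i,j)$. Put $\Sigma_{ij}=R_i^2+R_j^2+\|o_i-o_j\|^2$ and $\xi=10R\eta$. Expanding the square shows that every pair of type $(i,j)$ satisfies
$$\big|\,\|x-y\|^2-\Sigma_{ij}+2\langle\bar x,\bar y\rangle\,\big|\le2\eta^2+8R\eta\le\xi.\tag{3}$$
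Call a far pair of regular points *exceptional* if $\langle\bar x,\bar y\rangle>3\xi$, and *ordinary* otherwise.

**Lemma A.3.** *The fraction of all far pairs that are exceptional is at most $8\tau G(S)/\rho$.*

*Proof.* Suppose that there is an exceptional pair of type $(i,j)$. Then (3) gives $\Sigma_{ij}>c^2+5\xi$. By (3) again, every pair of this type with $\langle\bar x,\bar y\rangle\le2\xi$ is far.

Call a pair of this type *aligned* if $\langle\bar x,\bar y\rangle>2\xi$. The points aligned with any given point form a clump, since $2\xi/R\ge\eta$. Let $X\subseteq A_i^\circ$ be a largest set of points aligned with a single $y\in A_j^\circ$. Define $Y\subseteq A_j^\circ$ symmetrically.

Exceptional pairs are aligned, so at most $|X|\,(|A_j^\circ|-|Y|)$ of them have their second point outside $Y$. On the other hand, each $x\in X$ is far from at least $|A_j^\circ|-|Y|$ points of $A_j^\circ$. So this quantity is at most the number of far pairs in $S$ that meet $X$. The remaining exceptional pairs of this type meet $Y$.

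Lemma A.2 now bounds the fraction of exceptional pairs of type $(i,j)$ by $2\tau G(S)/\rho$. Sum over the four types. ∎

The next lemma is where the function $\rho^*$ arises.

**Lemma A.4.** *There are constants $\bar\alpha<1$, $C_0$ and $\eta_0>0$, depending only on $c$ and $R$, such that the following holds when $\eta\le\eta_0$. There are $\alpha\in[0,\bar\alpha]$ and $t\in[0,1]$ with*
$$\frac{(1-\alpha t)^2}{1-\alpha^2}\le\rho^*(c)\,(2-t^2),\tag{4}$$
*and unit vectors $u_x$ for the regular points, such that up to an additive error of $C_0\eta$:*

- *near pairs of type $(1,2)$ have $\langle u_x,u_y\rangle\ge\alpha$;*
- *ordinary far pairs of types $(1,1)$, $(1,2)$ and $(2,2)$ have $\langle u_x,u_y\rangle$ at most $0$, $t-1$ and $t^2-1$, respectively.*

*Proof.* We first add coordinates to make the larger radius at least $c/\sqrt2$. Put $b=c^2/2$ and
$$H=\max\{0,b-R_1^2\},\qquad H'=\min\big\{H,\max\{0,(c^2-\Sigma_{12})/2\}\big\},$$
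$$L_i=\sqrt{R_i^2+H},\qquad\Sigma=\Sigma_{12}+2H'.$$
Then
$$L_2\le L_1,\qquad b\le L_1^2\le R^2+b,\qquad\Sigma\ge L_1^2+L_2^2.$$
The last inequality is immediate if $H'=H$. If $H'<H$, it follows from $\Sigma\ge c^2=2L_1^2$.

Take vectors $z_1,z_2$ in two new dimensions, with $\|z_i\|^2=H$ and $\langle z_1,z_2\rangle=H'$. For $x\in A_i^\circ$, form $\tilde x$ by appending $z_i$ to $\bar x$, and then appending a coordinate used only by $x$ so that $\|\tilde x\|=L_i$.

By (3), an ordinary far pair of type $(i,j)$ has $\langle\bar x,\bar y\rangle\le\min\{0,(\Sigma_{ij}-c^2)/2\}+3\xi$, and a near pair of type $(1,2)$ has $\langle\bar x,\bar y\rangle\ge(\Sigma_{12}-1-\xi)/2$. Hence, up to an error of $3\xi$,
$$\langle\tilde x,\tilde y\rangle\ \begin{cases}\ge(\Sigma-1)/2&\text{for near pairs of type }(1,2),\\\le\min\{0,(\Sigma-c^2)/2\}&\text{for ordinary far pairs of type }(1,2),\\\le\min\{0,L_i^2-b\}&\text{for ordinary far pairs of type }(i,i).\end{cases}\tag{5}$$

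We choose constants according to the range of $c$:

- If $c^2>2$, let $\alpha_*=\sqrt{1-2/c^2}$, and set $k=2$, $\zeta=b-1$ and $\bar\alpha=\max\{1/2,\alpha_*\}$.
- If $12/7<c^2\le2$, set $k=3$, $\zeta=(7c^2/4-3)/6$ and $\bar\alpha=1/3$.

In both cases $\zeta>0$, and we choose $\eta_0$ so that $\xi\le\zeta/12$. We have
$$k(\Sigma-1)-(\Sigma-c^2)-2L_1L_2\ge\begin{cases}0,&k=2,\\6\zeta,&k=3.\end{cases}\tag{6}$$
For $k=2$, this follows from $\Sigma\ge2L_1L_2$. For $k=3$, it follows from $2\Sigma-2L_1L_2\ge\frac32L_1^2\ge\frac34c^2$.

*Case 1: $\Sigma-1<\zeta$.* Since $\Sigma\ge b$, this forces $k=3$, and (6) gives $\Sigma+2L_1L_2\le c^2-3\zeta$. By (5), an ordinary far pair of type $(1,2)$ would have $\langle\tilde x,\tilde y\rangle<-L_1L_2$, which is impossible. There are no far pairs of type $(2,2)$ either, since $2R_2\le L_1+L_2<c$.

Set $\alpha=t=0$. Take $u_x=\tilde x/L_1$ on $A_1^\circ$, and give every point of $A_2^\circ$ a unit vector orthogonal to all of these. All the claims hold, including (4) because $\rho^*(c)=1/2$.

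*Case 2: $\Sigma-1\ge\zeta$.* By (2), there is a near pair of type $(1,2)$, so (5) gives $L_1L_2\ge\zeta/2-3\xi\ge\zeta/4$. Both $L_i$ are therefore bounded below by a positive constant. Taking $u_x=\tilde x/L_i$ on $A_i^\circ$ turns the errors in (5) into $O(\eta)$. Set
$$\alpha_0=\frac{\Sigma-1}{2L_1L_2},\qquad\gamma=\frac{\Sigma-c^2}{2L_1L_2},\qquad\alpha=\min\{\alpha_0,\bar\alpha\},\qquad t=\min\{1,k\alpha\}.$$

The claims for near pairs and for type $(1,1)$ follow from (5). So do the other two claims when $t=1$.

Suppose that $t<1$. Then $t=k\alpha_0$, and (6) gives $\gamma\le t-1<0$. This is the claim for type $(1,2)$. It also gives $\Sigma<2b$, so $w:=\sqrt b/L_2$ exceeds $1$. For type $(2,2)$, we need $1-w^2\le t^2-1$, which is clear if $w^2\ge2$. Otherwise, we use
$$\gamma\ge\frac{L_2^2-b}{2\sqrt b\,L_2}=\frac{1/w-w}{2}\ge1-w.$$
Thus $t\ge2-w>0$, and so $t^2\ge(2-w)^2\ge2-w^2$.

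It remains to verify (4). If $c^2>2$, the AM–GM inequality gives
$$\alpha_0\ge\frac{(L_1^2-1)+L_2^2}{2L_1L_2}\ge\sqrt{1-1/L_1^2}\ge\alpha_*.$$
We consider the three regimes in turn.

- If $c^2\ge8/3$, then $\alpha=\alpha_*$ and $t=1$. Both sides of (4) equal $(1-\alpha_*)/(1+\alpha_*)$.
- If $2<c^2<8/3$, then $\alpha_*\le\alpha\le1/2$ and $t=2\alpha$. The left side of (4), divided by $2-t^2$, is $1-\frac1{2(1-\alpha^2)}\le1-c^2/4$.
- If $c^2\le2$, then $0\le\alpha\le1/3$ and $t=3\alpha$. Now (4) reads $2(1-3\alpha^2)^2\le(1-\alpha^2)(2-9\alpha^2)$, which simplifies to $9\alpha^4\le\alpha^2$. ∎

We can now show that $S$ is a good bucket.

**Lemma A.5.** *For suitable $\eta$, $\tau$ and $\kappa_0>0$, depending only on $c$ and $\rho$, the set $S$ satisfies*
$$\nu(S)\ge\kappa_0\,q^\rho\big(\ell(S)+F(S)/q\big).$$

*Proof.* Let $\Psi_r(a,a')=\Pr[U\ge a,\ V\ge a']$, where $U,V$ are standard Gaussians with correlation $r$. This function is jointly continuous, and it is nondecreasing in $r$ (Slepian, 1962). For $Z\ge1$ and $t\in[0,1]$,
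$$\Psi_0(Z,Z),\quad\Psi_{t-1}(Z,tZ),\quad\Psi_{t^2-1}(tZ,tZ)\quad\le\quad e^{-Z^2}.\tag{7}$$
The first bound is the Gaussian tail bound. For the second, write $V=(t-1)U+\sqrt{1-(1-t)^2}\,U'$ with $U'$ independent of $U$. The event then implies $U\ge Z$ and $U'\ge Z$. For the third, the event implies $U+V\ge2tZ$, and $U+V$ has variance $2t^2$. (When $t=0$, the event has probability $0$.)

Integrating the Gaussian density over a unit square gives, uniformly in $\alpha\in[0,\bar\alpha]$ and $t\in[0,1]$,
$$\Psi_\alpha(Z,tZ)\ge\exp\Big(-\frac{Z^2}2\Big(t^2+\frac{(1-\alpha t)^2}{1-\alpha^2}\Big)-O(Z)\Big).$$
Define $E_t=\exp\big(-Z^2(t^2+\rho(2-t^2))/2\big)$, and note that $E_t\ge e^{-Z^2}$. Since $\rho>\rho^*(c)$, we can fix a constant $Z\ge1$ such that $\Psi_\alpha(Z,tZ)\ge16E_t$ whenever (4) holds.

Next, fix $\eta\le\eta_0$ so that changing $r$ by at most $C_0\eta$ changes $\Psi_r$ on $[0,Z]^2$ by at most $e^{-Z^2}$. Finally, set $\tau=\rho e^{-Z^2}/8$.

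Suppose for contradiction that $q\,\ell(S)\le e^{-Z^2}G(S)$. Take $\alpha$, $t$ and the vectors $u_x$ from Lemma A.4. Draw a standard Gaussian vector $g$, and let
$$A_1'=\{x\in A_1^\circ:\langle g,u_x\rangle\ge Z\},\qquad A_2'=\{y\in A_2^\circ:\langle g,u_y\rangle\ge tZ\}.$$
Each near pair of type $(1,2)$ survives with probability at least $15E_t$. By (7), each ordinary far pair survives with probability at most $2e^{-Z^2}$. Together with (2) and Lemma A.3, this gives
$$\mathbb E\,\nu(A_1',A_2')\ge\tfrac{15}2E_tW,\qquad\mathbb E\,\ell(S')\le e^{-t^2Z^2/2}\,\ell(S),$$
$$\mathbb E\,G(S')\le2e^{-Z^2}F(S)+8\tau G(S)/\rho+q\,\ell(S)\le4e^{-Z^2}G(S).$$
Taking expectations in (1) and applying Hölder's inequality yields $\frac{15}2E_tW\le4^\rho E_tW$, a contradiction.

Hence $\ell(S)>e^{-Z^2}G(S)/q$, and
$$\nu(S)\ge W\ge\Phi_0\,\ell(S)^{1-\rho}G(S)^\rho\ge\Phi_0\,e^{-Z^2}q^\rho\,G(S)/q.$$
The lemma follows with $\kappa_0=\Phi_0e^{-Z^2}$. ∎

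*Proof of Theorem 3.2.* Consider the linear program that maximizes $p$ over weights $w_S\ge0$, one for each $S\subseteq P$, subject to
$$\sum_{S\ni x,y}w_S\ge p\ \text{ for all near pairs},\qquad\sum_{S\ni x}w_S\le1\ \text{ for all }x,\qquad\sum_Sw_SF(S)\le q.$$
Its dual minimizes $D=\lambda(P)+\lambda_0$ over a distribution $\nu$ on near pairs, a nonnegative measure $\lambda$ on $P$, and $\lambda_0\ge0$. The constraints are $\nu(S)\le\lambda(S)+\lambda_0F(S)/q$ for all $S$.

Any feasible dual solution has $D>0$, so we can choose a strictly positive distribution $\ell$ with $2D\ell\ge\lambda$. Then $\nu(S)\le2D(\ell(S)+F(S)/q)$ for all $S$, and Lemma A.5 gives $D\ge\kappa_0q^\rho/2$. By duality, there are feasible weights with $p=\kappa_0q^\rho/2$.

We round these weights by the first-arrival rule of min-wise hashing (Broder, 1997). Give each set $S$ an independent exponential clock of rate $w_S$. Hash each point to the first set containing it whose clock rings by time $1$. If there is no such set, give the point its own bucket.

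A set rings by time $1$ with probability at most $w_S$, so the expected fraction of colliding far pairs is at most $q$. For a near pair, the sets containing at least one of its points have total rate at most $2$, and those containing both have total rate at least $p$. The pair therefore collides with probability at least $p(1-e^{-2})/2\ge p/3$. Take $C=6/\kappa_0$. ∎

*Proof of Corollary 3.1.* Suppose that every dataset has a $(p_1,p_2)$-family, and let $\rho<\rho^*(c)$. Remark 2.1 and Theorem 3.1, with $d\to\infty$, give $p_1^K\le(4p_2^K)^\rho$ for every $K$. Hence $p_1\le p_2^\rho$, which proves the lower bound. The upper bound follows by letting $q\to0$ in Theorem 3.2. ∎

### A.3 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Let $P$ consist of the origin and $n-1$ unit vectors, the *leaves*, with pairwise distances greater than $c$. Since $c<\sqrt2$, random unit vectors in dimension $O(\log n)$ have this property with positive probability.

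Each leaf forms a near pair with the origin. By the choice of $T$ and a union bound, with probability at least $1/2$ every leaf shares a bucket with the origin in some table. Assign each leaf to one such table, and let $n_i$ be the number of leaves assigned to table $i$.

A leaf has only two points within distance $c$. Since $m=3$, it never stops early, and it computes its distance to every point that shares a bucket with it. The number of operations is therefore at least
$$nT+\sum_{i=1}^T\binom{n_i}2\ge nT+\frac{(n-1)^2}{2T}-\frac n2=\Omega(n^{3/2}).\qquad∎$$

*Proof of Theorem 3.4.* We use the notation of Appendix A.1, with $d=\lceil3\ln n/\kappa\rceil$. Draw $N=n/2$ independent $\alpha$-correlated pairs $(x_i,y_i)$, and let $P$ consist of the *planted* pairs $a(x_i),b(y_i)$. With probability at least $1-1/n$, all planted pairs are near and all pairs of outer points are far.

For each function $h$ in the class, group its buckets as
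$$J_j=\{z:2^{-j}\le s_z<2^{1-j}\},\qquad0\le j\le d.$$
These groups cover every bucket that can contain an outer point. Let $w_j=\sum_{z\in J_j}s_z$ and $\Pi_j=\sum_{z\in J_j}\pi_z$, so that $\Pi_j\le w_j$. We use hats to denote the corresponding frequencies among the $N$ samples.

Put $\chi=\ln(8M(d+1))/N$. By Chernoff bounds, each of the inequalities
$$\hat\Pi_j\le2\Pi_j+\chi,\qquad\hat w_j\ge w_j/2-\chi$$
fails with probability at most $e^{-N\chi}$. So we can fix a dataset that has the distance properties above and satisfies these inequalities for all $h$ and $j$.

If $w_j<4\chi$, then $\hat\Pi_j\le9\chi$. Otherwise $\hat w_j\ge w_j/4$. Since $|J_j|\le2^jw_j$, the Cauchy–Schwarz inequality then gives
$$\sum_{z\in J_j}\hat s_z^2\ge\frac{\hat w_j^2}{|J_j|}\ge\frac{2^{-j}w_j}{16}\ge\frac1{32}\sum_{z\in J_j}s_z^2.$$
Applying Lemma A.1 to each group, we find that the fraction of planted pairs that collide under $h$ is at most
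$$(d+1)\Big(2\Big(32\sum_z\hat s_z^2\Big)^\rho+9\chi\Big).$$
Under a $(p_1,p_2)$-family, this fraction has expectation at least $p_1$. Also $\mathbb E\sum_z\hat s_z^2\le4p_2+2/n$, since all pairs of outer points are far. Jensen's inequality gives the stated bound on $p_1$.

If $M\le2^{\sqrt n}$, then $\rho<1/2$ implies $p_1=O(\log n)\,(p_2+1/n)^\rho$. For $p_2\le m/n$ and constant $m$, we obtain $nT\ge n/p_1=\Omega(n^{1+\rho}/\log n)$.

For a general family, take $p_2$ to be the actual collision rate of far pairs. There are at least $n^2/8$ far pairs, so hash computations and expected false positives total at least
$$\frac n{p_1}\Big(1+\frac{np_2}8\Big)=\Omega\Big(\frac{n^{1+\rho}(1+np_2)^{1-\rho}}{\log n}\Big).\qquad∎$$

### A.4 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Take two disjoint copies $P_1,P_2$ of $P$, and regard a pair as near or far only if it has one end in each copy. A function on $P_1\cup P_2$ is then a pair $(h,h')$. Repeat Appendix A.2 with $A_i\subseteq P_i$ and with $1/(2c^2-1)$ in place of $\rho^*(c)$. Only Lemma A.4 needs a new proof, and there are now no far pairs of type $(1,1)$ or $(2,2)$.

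Set $H=H'=\max\{0,(c^2-\Sigma_{12})/2\}$, so that $\Sigma\ge c^2$ and $\Sigma\ge2L_1L_2$. The first two lines of (5) still hold, and the existence of a near pair gives $L_1L_2\ge(c^2-1)/4$ for small $\eta$. Up to an error of $O(\eta)$, near pairs have $\langle u_x,u_y\rangle\ge(\Sigma-1)/\Sigma\ge1-1/c^2$, and ordinary far pairs have $\langle u_x,u_y\rangle\le0$. Take $\alpha=\bar\alpha=1-1/c^2$ and $t=1$. The left side of (4) is then $1/(2c^2-1)$. ∎

*Proof of Proposition 3.2.* Let $\rho=1/(2c^2-1)$. The data structure of Andoni & Razenshteyn (2015) preprocesses up to $n$ points in time $d\,n^{1+\rho+o(1)}$ and answers a query in time $d\,n^{\rho+o(1)}$. If some stored point is within distance $1$ of the query, it returns one within distance $c$ with constant probability. We reduce the failure probability to $n^{-10}$ by repetition, and discard any answer farther than $c$.

To find core points, color $P$ randomly with $m^2$ colors and build a structure for each color. Accept a point if at least $m$ colors answer its query. Any $m$ given points receive distinct colors with probability at least $1/2$. After $O(\log n)$ repetitions, every core point at radius $1$ has been accepted with high probability, and every accepted point is core at radius $c$.

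We cluster the accepted points in Borůvka rounds, as in Har-Peled et al. (2012), starting from active singletons. In each round, number the active components. For each bit position and bit value, build a new structure on the components with that value, and query it with the points of the other active components. Merge along all answers, and deactivate the components that took part in no merge.

By induction, no near pair joins a deactivated component to another component. The number of active components at least halves in each round, so there are $O(\log n)$ rounds. Every merge uses a pair within distance $c$, so the resulting clustering is $c$-approximate. ∎

## References

- [PF] *Provably Fast Density-Based Clustering in High Dimensions.* Manuscript.
- A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS, 2006.
- A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC, 2015.
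- A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG, 2016.
- M. Aumüller, T. Christiani, R. Pagh, and F. Silvestri. Distance-sensitive hashing. PODS, 2018.
- A. Broder. On the resemblance and containment of documents. SEQUENCES, 1997.
- M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. KDD, 1996.
- J. Gan and Y. Tao. On the hardness and approximation of Euclidean DBSCAN. *ACM TODS*, 2017.
- S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 2012.
- R. Krauthgamer and N. Petruschka. Towards lower bounds for geometric spanners in high dimension. arXiv:2608.08706, 2026.
- R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 2007.
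- B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. ICML, 2015.
- R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM TOCT*, 2014.
- C. Okkels, M. Aumüller, V. Thomsen, and A. Zimek. High-dimensional density-based clustering using locality-sensitive hashing. EDBT, 2025.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
- D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.
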